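# A Sharp Asymptotic Limit to Robust Minimum Variance Portfolio Optimization When Volatility Depends on Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Couillet and McKay showed that, for elliptical returns, the asymptotic risk of a minimum variance portfolio built on a shrinkage Tyler estimator is unaffected by heavy tails. We determine how far such a guarantee can extend when the scale $\tau$ of the return vector need not be independent of its direction. We keep central symmetry and both marginal laws, and allow the joint law to lie within total variation distance $\delta>0$ of independence. The numbers of assets and observations tend to infinity with ratio $c$, and then $c\to0$. For every scale law with $E[\tau\log_+\tau]<\infty=E[\tau^2\log_+\tau]$, we find the minimax relative excess risk over all portfolio rules, including its leading constant. It is of larger order than the value $c$ attainable under independence. For Student-T scales with three degrees of freedom it is asymptotic to $K_\delta\,c^{2/3}\log^{4/3}(1/c)$, where $K_\delta\to1.855\ldots$ as $\delta\to0$. An explicit reweighting of the data, tuned to the scale law and followed by a low-dimensional correction, attains the bound. We also give a scale law with finite mean for which no rule has bounded relative risk, for any $c,\delta>0$.

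## I. Introduction

The global minimum variance portfolio (GMVP) of $N$ assets has to be estimated from $n$ past returns, and those returns are typically heavy-tailed. Yang, Couillet and McKay [1] address this with a shrinkage version of Tyler's estimator [2], building on the random matrix analysis of [3]. In their model a centered return is the product of a random scale and an independent random direction. Their asymptotic risk formula does not involve the law of the scale. When $N/n\to c<1$ and the scatter matrix is well conditioned, letting the shrinkage tend to zero in that formula gives a relative excess risk of $c/(1-c)$, the same as for Gaussian data. Optimal finite-sample bounds for Tyler's estimator in this model are now known [4].

It is natural to try to remove the independence assumption. With a known center, Tyler's estimator uses only the directions of the returns, so its law does not change if the scale depends on the direction. Frahm [5] and Frahm and Jaekel [6] introduced these *generalized elliptical* distributions to describe extreme market moves, and recommended Tyler's estimator for this reason. The estimator continues to recover the scatter matrix. However, the scatter matrix need no longer be proportional to the covariance matrix, which is what determines portfolio risk.

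A second line of work replaces ellipticity by moment conditions. Minimax rates without a variance are known, up to constants, for mean estimation [7] and for regression [8], [9]. Heavy-tailed covariance estimation is treated in [10], [11], and robust portfolio weights in [12]. For returns with tail index $d\in(2,4)$ and fixed $N$, Fonseca [13] gives a bound of order $n^{-(2-4/d)}$ on the excess risk of the sample GMVP, with a proof sketch. Lower bounds over moment classes are free to use very irregular distributions; those in [7] are discrete. They do not say what happens close to the model of [1].

This paper settles that question to first order, in the regime where $N/n\to c$ and then $c\to0$. The scale keeps a fixed known law, the direction remains exactly uniform, and returns remain centrally symmetric. Only the joint law of scale and direction may move, by at most $\delta$ in total variation. For every $\delta>0$ and every scale law with $E[\tau\log_+\tau]<\infty=E[\tau^2\log_+\tau]$, we prove a lower bound for all portfolio rules and construct a rule that attains it, constant included. Under these conditions no method can retain the immunity to heavy tails found in [1].

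For power tails, the exponent in our result is the one familiar from [7], [8], [13]. What is new is that it is forced in every neighborhood of the elliptical model with the marginals held fixed, together with the logarithmic factor, the exact constant, the formula for general scale laws and the weight function that attains it.

Several ideas are borrowed. Deriving a weight function from a least favorable law goes back to Huber [14], and our weights are of the type studied by Maronna [15]. Estimation with known marginals was studied at the $\sqrt n$ scale by Bickel, Ritov and Wellner [16]. Uniform priors on large spheres give sharp bounds for Gaussian regression in [17]. The fact that scales become observable in high dimension underlies [1], [3].

*Notations:* Vectors and matrices are in boldface, and $\mathbf 1_N$ is the all-ones vector. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^T\mathbf M\mathbf x$. For a unit vector $\mathbf u$ we put $y_{\mathbf u}=\mathbf u^T\mathbf y$. Total variation distance takes values in $[0,1]$, and KL is the Kullback–Leibler divergence. We put $\ell(s)=\log(1/s)$. An integral without limits or measure is over $s\in(0,1)$.

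## II. Data model and problem formulation

Fix a law $F$ on $(0,\infty)$ with mean one. Let $Q$ be its nonincreasing quantile function, so that $Q(s)$ has law $F$ when $s$ is uniform on $(0,1)$. The returns are
$$
\mathbf x_t=\boldsymbol\mu+\sqrt{\tau_t}\,\mathbf C_N^{1/2}\mathbf y_t,\qquad t=1,\dots,n, \tag{1}
$$
where the pairs $(\tau_t,\mathbf y_t)$ are i.i.d. For $\delta\in[0,1]$, let $\mathcal P_N(\delta)$ be the class of all models (1), with arbitrary $\boldsymbol\mu$ and positive definite $\mathbf C_N$, such that:

- $\tau$ has law $F$, and $\mathbf y$ is uniform on the sphere $\|\mathbf y\|^2=N$;
- $(\tau,\mathbf y)$ and $(\tau,-\mathbf y)$ have the same law;
- the law of $(\tau,\mathbf y)$ is within total variation distance $\delta$ of the product of its marginals.

The case $\delta=0$ is the data model of [1], and $\delta=1$ allows every symmetric dependence. The returns have mean $\boldsymbol\mu$ and covariance
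$$
\boldsymbol\Sigma=\mathbf C_N^{1/2}\mathbf M\mathbf C_N^{1/2},\qquad \mathbf M=E[\tau\mathbf y\mathbf y^T].
$$
A portfolio is a vector $\mathbf h$ with $\mathbf h^T\mathbf 1_N=1$. Its relative excess risk over the true GMVP is
$$
L(\mathbf h)=(\mathbf h^T\boldsymbol\Sigma\mathbf h)(\mathbf 1_N^T\boldsymbol\Sigma^{-1}\mathbf 1_N)-1 .
$$

A portfolio rule $\hat{\mathbf h}$ is any measurable function of the returns. It may use knowledge of $F$, $c$ and $\delta$. Call a level $\bar L$ *achievable* if some sequence of rules satisfies
$$
\sup_{P\in\mathcal P_N(\delta)}P\big(L(\hat{\mathbf h})>\bar L\big)\to0
\qquad\text{as }N\to\infty,\quad n=\lfloor N/c\rfloor .
$$
The minimax excess risk $R(c,\delta)$ is the infimum of the achievable levels, and is infinite if there are none. As a benchmark, $R(c,0)\le(1+o(1))c$ as $c\to0$ for every $F$ (see Remark 2 in Appendix C).

## III. Minimax excess risk and a portfolio design that attains it

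### A. Lower bound for all portfolio rules

**Assumption 1.**

a. $E[\tau\log_+\tau]<\infty$.

b. $E[\tau^2\log_+\tau]=\infty$.

This covers Student-T scales with $d\in(2,4]$ degrees of freedom, including the case $d=3$ simulated in [1].

For $T>0$ put $r_T(\tau)=\sqrt{1+\tau^2/T^2}$. Under Assumption 1-a, let $T_c$ be the unique solution of
$$
\int\Big(r_T(Q)+\frac1{r_T(Q)}-2\Big)\ell=2c, \tag{2}
$$
and define
$$
V(c)=2c\int\frac{Q^2\,\ell}{r_{T_c}(Q)} . \tag{3}
$$
Finally, let
$$
m_\delta=\inf E[\tau g^2], \tag{4}
$$
where the infimum is over joint laws of $\tau\sim F$ and $g\sim\mathcal N(0,1)$ within total variation distance $\delta$ of independence.

Appendix A shows that, under Assumption 1-a, $0<m_\delta\le1$ and $m_\delta\to1$ as $\delta\to0$. It also shows that $V(c)\to0$ as $c\to0$, and that $V(c)/c\to\infty$ exactly when Assumption 1-b holds.

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1]$. Then*
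$$
\liminf_{c\to0}\frac{m_\delta\,R(c,\delta)}{V(c)}\ge1 .
$$
*This remains true if it is known that $\boldsymbol\mu=\mathbf 0$ and $\mathbf C_N=\mathbf I_N$.*

*Proof:* See Appendix B.

The markets used in the proof have a simple description. On a day whose scale is at upper quantile $s$, the direction is displaced by about $\sqrt{2\log(1/s)}$. This is the largest displacement that the other days can offset while keeping the direction uniform overall. The displacement lies in the plane spanned by $\mathbf 1_N$ and a hidden unit vector. A good portfolio must hedge along that vector, but too few volatile days are observed to learn it.

### B. A matching portfolio design

Consider the weight function
$$
\psi_T(\tau)=\frac{2}{1+\sqrt{1+\tau^2/T^2}} . \tag{5}
$$
For $\tau\ll T$ it is close to the constant weight of the sample covariance matrix (SCM). For $\tau\gg T$ it is close to $2T/\tau$, a multiple of Tyler's weight.

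Given weights $w_t\ge0$, let $\bar{\mathbf x}_w$ be the weighted mean and put
$$
\mathbf S[w_t]=\frac1n\sum_t w_t(\mathbf x_t-\bar{\mathbf x}_w)(\mathbf x_t-\bar{\mathbf x}_w)^T .
$$
Let $\bar{\mathbf x}_{(t)}$ and $\mathbf S_{(t)}$ correspond to weight zero on observation $t$ and weight one on the others.

**Algorithm 1** (parameters $\eta,\zeta>0$).

1. Hold out $\lfloor\sqrt n\rfloor$ observations. Steps 2–4 use the others, whose number is again written $n$.
2. Compute $d_t=(\mathbf x_t-\bar{\mathbf x}_{(t)})^T\mathbf S_{(t)}^{-1}(\mathbf x_t-\bar{\mathbf x}_{(t)})$ and $\hat\tau_t=nd_t/\sum_i d_i$.
3. Form $\hat{\boldsymbol\Sigma}=\mathbf S[\psi_{T_c}(\hat\tau_t)]$ and $\hat{\mathbf C}=\mathbf S[1/(\zeta+\hat\tau_t)]$.
4. Let $\mathcal G$ be the span of $\hat{\boldsymbol\Sigma}^{-1}\mathbf 1_N$ and of the eigenvectors of $\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf C}$ whose eigenvalues lie outside $[1-\eta,1+\eta]$.
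5. Return the portfolio in $\mathcal G$ with the smallest sample variance on the held-out observations.

If a step is undefined, return $\mathbf 1_N/N$. Steps 4 and 5 correct the plug-in portfolio along the few directions in which covariance and scatter differ appreciably.

**Theorem 2.** *Let Assumption 1-a hold. For every $\kappa>0$ there are $\eta,\zeta,c_0>0$, depending only on $F$ and $\kappa$, such that for all $c<c_0$ and all $\delta\in[0,1]$ the output of Algorithm 1 satisfies*
$$
\sup_{P\in\mathcal P_N(\delta)}P\Big(L(\hat{\mathbf h})>(1+\kappa)\frac{V(c)}{m_\delta}\Big)\to0 .
$$

*Proof:* See Appendix C.

Together with the properties of $V$ stated above, the two theorems give the main result.

**Corollary 1.** *Let Assumption 1-a hold and let $\delta\in(0,1]$. Then $R(c,\delta)=O(c)$ as $c\to0$ if and only if $E[\tau^2\log_+\tau]<\infty$. Otherwise,*
$$
R(c,\delta)\sim\frac{V(c)}{m_\delta}\qquad(c\to0).
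$$

**Remark 1.** Algorithm 1 does not need to know $\delta$. It places no restriction on the spectrum of $\mathbf C_N$, and $\tau$ need not be bounded away from zero.

## IV. Examples

### A. Power tails and Student-T scales

**Corollary 2.** *Suppose $P(\tau>x)\sim k_0x^{-\alpha}$ as $x\to\infty$. If $1<\alpha<2$, then as $c\to0$,*
$$
V(c)\sim\frac{4\alpha}{2-\alpha}\left[\frac{k_0\,\Gamma(2-\frac\alpha2)\,\Gamma(\frac{\alpha-1}2)}{2\sqrt\pi}\right]^{2/\alpha}c^{2-2/\alpha}\log^{2/\alpha}\frac1c . \tag{6}
$$
*In this case $R(c,\delta_c)\sim V(c)$ whenever $\delta_c\to0$ and $\delta_c\log(1/c)/c\to\infty$. If $\alpha=2$, then $V(c)\sim k_0\,c\log^2(1/c)$.*

*Proof:* See Appendix D.

For $1<\alpha<2$, the cost $V(c)$ therefore appears once the dependence affects somewhat more than $N/\log(n/N)$ of the $n$ observations.

The normalized Student-T scale $\tau=(d-2)/\chi_d^2$ has $\alpha=d/2$ and $k_0=(d/2-1)^{d/2}/\Gamma(d/2+1)$. As $c\to0$ we obtain the following.

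| Degrees of freedom | $\delta=0$ | Fixed $\delta>0$ |
|---|---|---|
| $d>4$ | $R\le(1+o(1))c$ | $R=O(c)$ |
| $d=4$ | $R\le(1+o(1))c$ | $R\sim\frac12m_\delta^{-1}c\log^2(1/c)$ |
| $d=3$ | $R\le(1+o(1))c$ | $R\sim(1.855\ldots)\,m_\delta^{-1}c^{2/3}\log^{4/3}(1/c)$ |

### B. Rules that ignore the scale, and very heavy tails

The next result shows that the scales have to be used, and that the conditions placed on them in [1] are not enough once independence is relaxed.

**Theorem 3.** *Let $\delta\in(0,1]$.*

*(a) If $F$ is not a point mass, there is $L_0>0$, depending only on $F$ and $\delta$, with the following property. For all large $N$, all $n$, and every rule that is a function of the directions $(\mathbf x_t-\boldsymbol\mu)/\|\mathbf x_t-\boldsymbol\mu\|$, some model in $\mathcal P_N(\delta)$ has $P(L(\hat{\mathbf h})\ge L_0)\ge1/2$.*

*(b) If $\log(1/p)\int_0^pQ\to\infty$ as $p\to0$, then $R(c,\delta)=\infty$ for every $c>0$.*

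*Proof:* See Appendix E.

Part (a) covers the procedure of [1], including its choice of shrinkage, when the returns are centered at the true mean. Part (b) applies to $Q(s)\propto s^{-1}(2+\ell(s))^{-3/2}$. This law has finite mean and is bounded away from zero, as [1] requires.

## V. Conclusions

Under Assumption 1, the insensitivity to heavy tails established in [1] cannot be extended by any method to a neighborhood of the elliptical model, even with both marginals fixed. The best possible excess risk there is asymptotic to $V(c)/m_\delta$. It is attained by a rule that applies Tyler-type weights only to the most volatile observations.

These results do not contradict [1], which assumes independence. They are sharp in the iterated limit $N/n\to c$, then $c\to0$, and we have not studied the accuracy of the approximation at practical sample sizes. The exact value of $R(c,\delta)$ at fixed $c$ and adaptation to an unknown $F$ remain open.

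## Appendix A: Preliminary results

Assumption 1-a is in force in this appendix. For $j=1,2$, the integral $\int Q^j\ell$ is finite exactly when $E[\tau^j\log_+\tau]$ is. Indeed, $Q(s)\le1/s$ gives $\log Q\le\ell$, while for each $s$ either $Q(s)\le s^{-1/4}$ or $\ell(s)\le4\log Q(s)$. Hence
$$
\Lambda(p)=\int_0^pQ\ell
$$
is finite and tends to zero with $p$.

The left side of (2) is continuous in $T$ and decreases strictly from $\infty$ to $0$. So $T=T_c$ is well defined, and $T\to\infty$ as $c\to0$.

Define $\theta=\theta(\tau)\in(0,\pi/4)$ by $\tan2\theta=\tau/T$, and put $\omega=\tau\psi_T(\tau)$. Then
$$
r_T=1/\cos2\theta,\qquad \omega=2T\tan\theta,\qquad \tau-\omega=\tau\tan^2\theta .
$$
Inside integrals these functions are evaluated at $\tau=Q(s)$. Put
$$
A=\int Q\ell\sin2\theta,\qquad B=\int(Q-\omega)\ell\sin2\theta,\qquad J=2\int\ell\sin^2\theta .
$$
Since $(\tau-\omega)\sin2\theta=T(r_T+1/r_T-2)$, equation (2) says that $B=2cT$. Also $A-B=2TJ$. Therefore
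$$
V=2cTA=AB=\frac{cA^2}{c+J},\qquad 2cT=B\le\sqrt V. \tag{7}
$$

By (3) and monotone convergence, $V/c\to2\int Q^2\ell$. By Cauchy–Schwarz, $A\le\Lambda(p)+Q(p)\sqrt{2J}$ for every $p$. Thus $\sqrt V\le\Lambda(p)+Q(p)\sqrt{2c}$, and $V\to0$.

**Lemma 1.** *Consider a model in $\mathcal P_N(\delta)$, orthonormal vectors $\mathbf u,\mathbf w$, a nondecreasing function $\phi\ge0$ and an event $\mathcal E$. Then*
$$
E\big[\phi(\tau)(y_{\mathbf u}^2+y_{\mathbf w}^2)1_{\mathcal E}\big]\le2\int_0^{P(\mathcal E)}\phi(Q)\,\ell . \tag{8}
$$
*The same holds if $\mathbf y$ is replaced by a standard Gaussian vector coupled arbitrarily with $\tau$. Moreover $m_\delta\mathbf I\preceq\mathbf M\preceq2\Lambda(1)\mathbf I$.*

*Proof:* Multiply $\mathbf y$ by an independent factor $(\chi_N^2/N)^{1/2}$. The result $\mathbf g$ is standard Gaussian, and the expectations in question are unchanged. The nonincreasing quantile function of $g_{\mathbf u}^2+g_{\mathbf w}^2$ is $2\ell$, so (8) is the Hardy–Littlewood rearrangement inequality. The pair $(\tau,g_{\mathbf u})$ is admissible in (4), which gives the lower bound on $\mathbf M$. ∎

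In particular, the variables $\tau y_{\mathbf u}^2$ are uniformly integrable over all $N$, all models and all unit vectors.

Applying (8) to a maximal coupling with the independent law gives $0\le1-m_\delta\le2\Lambda(\delta)$. Also $m_\delta\ge m_1>0$, because for small $a>0$ every coupling has $P(\tau>a,\ g^2>a)\ge1/2$.

The next lemma is the reason for the choice (5). It is non-asymptotic.

**Lemma 2.** *Let $\mathbf M_T=E[\omega\mathbf y\mathbf y^T]$. Then $\|\mathbf M-\mathbf M_T\|\le2\sqrt V$, and for all orthonormal $\mathbf u,\mathbf w$,*
$$
\big(\mathbf w^T(\mathbf M-\mathbf M_T)\mathbf u\big)^2+cE[\omega^2y_{\mathbf u}^2]\le V. \tag{9}
$$

*Proof:* We have $\tan\theta\le\sin2\theta$. By (8) and Cauchy–Schwarz,
$$
\tfrac14\|\mathbf M-\mathbf M_T\|^2\le\Big(\int Q\ell\tan^2\theta\Big)^2\le B\int Q\ell\,\frac{\tan^2\theta}{\sin2\theta}\le BA=V.
$$

For (9), put $\beta=E[(\tau-\omega)y_{\mathbf u}y_{\mathbf w}]$ and $x=\beta^2/B^2$. The quadratic form $c\omega^2y_{\mathbf u}^2+2\beta(\tau-\omega)y_{\mathbf u}y_{\mathbf w}$ has largest eigenvalue
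$$
\lambda(\tau)=2cT^2\tan^2\theta\,\Big(1+\sqrt{1+x\tan^22\theta}\Big),
$$
which increases with $\tau$. The square root is concave in $x$, so it is at most its tangent at $x=1$, namely $1/\cos2\theta+\frac12(x-1)\tan2\theta\sin2\theta$. We also have the identities
$$
4cT^2\tan^2\theta\,(1+1/\cos2\theta)=B(2\tau-\omega)\sin2\theta,\qquad 2cT^2\tan^2\theta\tan2\theta=B(\tau-\omega).
$$
Together they give $2\lambda(\tau)\le B\,[\tau+x(\tau-\omega)]\sin2\theta$. Taking the expectation of the quadratic form and using (8),
$$
cE[\omega^2y_{\mathbf u}^2]+2\beta^2\le2\int\lambda(Q)\ell\le BA+xB^2=V+\beta^2 . \qquad∎
$$

**Lemma 3.** *For each $\epsilon>0$, the number of eigenvalues of $\mathbf M$ outside $[1-\epsilon,1+\epsilon]$ is bounded by a constant depending only on $F$ and $\epsilon$.*

*Proof:* By (8), there is $a=a(F,\epsilon)$ such that $\|E[(\tau-a)_+(\mathbf y\mathbf y^T-\mathbf I)]\|\le\epsilon/2$. The rest of $\mathbf M-\mathbf I$ is $\mathbf D=E[(\tau\wedge a)(\mathbf y\mathbf y^T-\mathbf I)]$. With $\mathbf g$ as in Lemma 1, its Frobenius norm satisfies
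$$
\|\mathbf D\|_F^2=E[(\tau\wedge a)(\mathbf g^T\mathbf D\mathbf g-\operatorname{tr}\mathbf D)]\le a\sqrt2\,\|\mathbf D\|_F .
$$
By Weyl's inequality, the number in question is at most $8a^2/\epsilon^2$. ∎

The last lemma bounds how well a hidden direction can be learned.

**Lemma 4.** *Let $(U,z)$ be a random pair with $z$ real and square integrable. Put $m(U)=E[z|U]$ and*
$$
J_0=E[m(U)^2],\qquad D_0=E\,\mathrm{KL}\big(\mathrm{law}(z|U)\,\|\,\mathcal N(m(U),1)\big),
$$
*and suppose $D_0<\infty$. Let $(U_t,z_t)$ be copies of $(U,z)$, let $\mathbf w$ be uniform on the unit sphere of $\mathbb R^k$, and let $\boldsymbol\xi_t$ be standard Gaussian, all independent. Suppose one observes $U_t$ and*
$$
\mathbf v_t=z_t\mathbf w+(\mathbf I-\mathbf w\mathbf w^T)\boldsymbol\xi_t,\qquad t=1,\dots,n.
$$
*If $k,n\to\infty$ with $k/n\to c$, every estimator satisfies*
$$
\liminf E\|\hat{\mathbf w}-\mathbf w\|^2\ge\frac{e^{-2D_0/c}}{1+J_0/c}.
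$$

*Proof:* Condition on the $U_t$, which are independent of $\mathbf w$. Let $m_t$, $\sigma_t^2$ and $H_t$ be the conditional mean, variance and differential entropy of $z_t$. Put $H_0=\frac12\log(2\pi e)$.

For each coordinate $j$, the vector $(v_{1j},\dots,v_{nj})$ is centered with covariance $\boldsymbol\Delta+\mathbf m\mathbf m^T/k$, where
$$
\boldsymbol\Delta=\operatorname{diag}\big(1+(\sigma_t^2-1)/k\big)\succeq(1-1/k)\mathbf I .
$$
Given $\mathbf w$, the entropy of $(\mathbf v_t)_t$ is $nkH_0+\sum_t(H_t-H_0)$. By subadditivity of entropy and the Gaussian maximum entropy bound, the conditional mutual information between $\mathbf w$ and $(\mathbf v_t)_t$ is at most
$$
\frac k2\log\det\Big(\boldsymbol\Delta+\frac{\mathbf m\mathbf m^T}k\Big)-\sum_t(H_t-H_0)
\le\frac k2\log\Big(1+\frac{\|\mathbf m\|^2}{k-1}\Big)+\sum_t\Big(\frac{\sigma_t^2-1}2+H_0-H_t\Big).
$$
Each term of the last sum is the divergence appearing in $D_0$. By Jensen's inequality, the mutual information $I$ between $\mathbf w$ and all the observations satisfies
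$$
I\le\frac k2\log\Big(1+\frac{nJ_0}{k-1}\Big)+nD_0 .
$$

Multiply $\mathbf w$ by an independent factor $(\chi_k^2/k)^{1/2}$ to obtain $\mathbf w'\sim\mathcal N(\mathbf 0,\mathbf I/k)$. It has the same mutual information with the observations, and $E\|\mathbf w'-\mathbf w\|^2\to0$. The Gaussian rate–distortion bound [19] gives $E\|\hat{\mathbf w}-\mathbf w'\|^2\ge e^{-2I/k}$, and the claim follows. ∎

## Appendix B: Proof of Theorem 1

Fix $\kappa\in(0,1/10)$. We construct a joint law of a uniform variable $s$ and a standard Gaussian pair $(z_1,z_2)$, and then embed it in $\mathbb R^N$ along a hidden direction. Write $\gamma_1$ for the standard normal density and $\gamma_2$ for the standard Gaussian measure on $\mathbb R^2$.

### A. Shifts with bounded likelihood ratio

Let $G\sim\mathcal N(0,1)$, and choose $t_0\ge0$ with $4E[(G-t_0)_+^2]\le\kappa^2$. For $b\ge0$, let $q_b$ be the probability density proportional to
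$$
\gamma_1(z-b)\exp\{-b(z-b-t_0)_+\}.
$$
This function has integral at least $1/2$. Consequently
$$
q_b/\gamma_1\le2e^{b^2/2+t_0b},\qquad \chi^2\big(q_b\,\|\,\mathcal N(b,1)\big)\le4b^2E[(G-t_0)_+^2]\le\kappa^2b^2. \tag{10}
$$
Let $\tilde b$ be the mean of $q_b$. By Cauchy–Schwarz and the inequality $\mathrm{KL}\le\chi^2$,
$$
|\tilde b-b|\le\kappa b,\qquad \mathrm{KL}\big(q_b\|\mathcal N(\tilde b,1)\big)\le\kappa^2b^2,\qquad \mathrm{KL}\big(q_b\|\mathcal N(0,1)\big)\le\kappa^2b^2+\tfrac12\tilde b^2\le b^2. \tag{11}
$$

### B. A joint law with the prescribed marginals

Take a nearly optimal law in (4), symmetrize the sign of $g$, and mix in a small amount of the independent law. Represent $\tau$ as $Q(s)$ by drawing $s$ from its conditional law given $\tau$. This gives a law $\pi$ of $(s,z_1)$ with uniform and Gaussian marginals that is even in $z_1$, lies at distance $\delta'<\delta$ from independence, and satisfies $E_\pi[Q(s)z_1^2]\le m_\delta+\kappa$.

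Choose $\eta>0$ so small that
$$
\delta'+4\eta\le\delta,\qquad 2\Lambda(4\eta)\le\kappa,\qquad Q(\eta)\ge1/\kappa .
$$
The last condition can be met because Assumption 1-b makes $Q$ unbounded. Then choose $\varepsilon\in(0,\eta)$ so small that
$$
\frac{8\varepsilon^\kappa}{\kappa\eta}\le\kappa,\qquad 4e^{2t_0\sqrt{\ell(s)}}\le e^{\kappa\ell(s)}\quad\text{for }s\le\varepsilon. \tag{12}
$$
None of these choices depends on $c$.

Put $\nu^2=\min\{1,c/(\sqrt\kappa J)\}$ and, for $s\le\varepsilon$,
$$
a(s)=\sqrt{2(1-2\kappa)\ell}\,\cos\theta,\qquad b(s)=\nu\sqrt{2(1-2\kappa)\ell}\,\sin\theta .
$$
Let $f_s$ be the density with respect to $\gamma_2$ of $\sigma(Z_1,Z_2)$, where $Z_1\sim q_{a(s)}$, $Z_2\sim q_{b(s)}$ and the fair sign $\sigma$ are independent. We have $a^2+b^2\le2(1-2\kappa)\ell$ and $a+b\le2\sqrt\ell$. Hence (10) and (12) give
$$
f_s\le s^{\kappa-1}\qquad(s\le\varepsilon). \tag{13}
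$$
Put $f_s=1$ for $\varepsilon<s<\eta$, and define
$$
\bar f=2-\frac1\eta\int_0^\eta f_s\,ds .
$$
By (12) and (13), $\bar f\ge1/2$. It is therefore a probability density with respect to $\gamma_2$.

Now draw $(s,z_1,z_2)$ from the following mixture.

- With probability $\eta$, take $s$ uniform on $(0,\eta)$ and $(z_1,z_2)$ with density $f_s$.
- With probability $\eta$, take $s$ uniform on $(1-\eta,1)$ and $(z_1,z_2)$ with density $\bar f$.
- Otherwise draw from $\pi\otimes\mathcal N(0,1)$, and redraw $s$ uniformly on $(\eta,1-\eta)$ if it falls outside that interval.

Then $s$ is uniform, $(z_1,z_2)$ has law exactly $\gamma_2$, and the joint law is invariant under $(z_1,z_2)\mapsto-(z_1,z_2)$. It lies within distance $4\eta$ of $\pi\otimes\mathcal N(0,1)$, and hence within $\delta$ of independence.

Put $\Gamma_{ij}=E[Q(s)z_iz_j]$. Applying (8) to a maximal coupling with $\pi\otimes\mathcal N(0,1)$ gives
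$$
\Gamma_{11}\le m_\delta+2\kappa,\qquad|\Gamma_{22}-1|\le\kappa . \tag{14}
$$
Let $\bar Q\le1$ be the average of $Q$ over $(1-\eta,1)$. By (11),
$$
\Gamma_{12}=\int_0^\varepsilon(Q-\bar Q)\,\tilde a\,\tilde b\ge(1-\kappa)^3(1-2\kappa)\,\nu\int_0^\varepsilon Q\ell\sin2\theta .
$$
The omitted part of $A$ is $\int_\varepsilon^1Q\ell\sin2\theta\le Q(\varepsilon)^2/T$. This is $o(A)$, because $TA=V/(2c)\to\infty$ by Assumption 1-b. So for all small $c$,
$$
\Gamma_{12}\ge(1-6\kappa)\nu A. \tag{15}
$$

### C. Information carried by one observation

We bound the quantities of Lemma 4 for $z=z_2$ and $U=(s,z_1,\sigma)$, with $\sigma=1$ when $s>\varepsilon$. Put $J_1=\int_0^\varepsilon b^2\le\nu^2J$.

By (11), the range $s\le\varepsilon$ contributes at most $(1+\kappa)^2J_1$ to $J_0$ and at most $\kappa^2J_1$ to $D_0$. The range $\varepsilon<s<1-\eta$ contributes nothing.

For the remaining range, write $f^\circ$ for the Gaussian average of a density $f$ over $z_2$. The contribution of this range to $D_0+J_0/2$ is
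$$
\eta\int\bar f\log\frac{\bar f}{\bar f^\circ}\,d\gamma_2
\le\eta\int\frac{(\bar f-\bar f^\circ)^2}{\bar f^\circ}\,d\gamma_2
\le\frac2\eta\int\Big(\int_0^\varepsilon(f_s-f_s^\circ)\,ds\Big)^2d\gamma_2 .
$$
By Cauchy–Schwarz and (13),
$$
\Big(\int_0^\varepsilon(f_s-f_s^\circ)\,ds\Big)^2\le\frac{4\varepsilon^\kappa}\kappa\int_0^\varepsilon\big(\sqrt{f_s}-\sqrt{f_s^\circ}\big)^2ds .
$$
Moreover, by data processing and (11),
$$
\int\big(\sqrt{f_s}-\sqrt{f_s^\circ}\big)^2d\gamma_2\le\mathrm{KL}(f_s\|f_s^\circ)\le\mathrm{KL}\big(q_{b(s)}\|\mathcal N(0,1)\big)\le b(s)^2 .
$$
By (12), this range therefore contributes at most $\kappa J_1$. In total,
$$
J_0\le(1+5\kappa)\nu^2J,\qquad D_0\le2\kappa\nu^2J\le2\sqrt\kappa\,c . \tag{16}
$$

### D. Reduction to estimating the hidden direction

Take $\boldsymbol\mu=\mathbf 0$, $\mathbf C_N=\mathbf I_N$ and $\mathbf u=\mathbf 1_N/\sqrt N$. For a unit vector $\mathbf w\perp\mathbf u$, let $\mathbf g$ be $z_1\mathbf u+z_2\mathbf w$ plus an independent standard Gaussian vector in $\{\mathbf u,\mathbf w\}^\perp$. Put $\tau=Q(s)$ and $\mathbf y=\sqrt N\mathbf g/\|\mathbf g\|$.

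For every $\mathbf w$ this model belongs to $\mathcal P_N(\delta)$. When $\mathbf w$ is uniform, the returns are functions of the observations in Lemma 4, with $k=N-1$.

By rotational invariance, $\mathbf M$ has a $2\times2$ block $(M_{ij})$ in the basis $(\mathbf u,\mathbf w)$ and equals $M_{33}\mathbf I$ on the orthogonal complement. These numbers do not depend on $\mathbf w$. Uniform integrability gives $M_{ij}\to\Gamma_{ij}$ for $i,j\le2$, and $\operatorname{tr}\mathbf M=N$ gives $M_{33}\to1$.

Write a portfolio as $\sqrt N\hat{\mathbf h}=\mathbf u-(M_{12}/M_{22})\hat{\mathbf w}$ with $\hat{\mathbf w}\perp\mathbf u$. The GMVP corresponds to $\hat{\mathbf w}=\mathbf w$. Completing the square,
$$
L(\hat{\mathbf h})=\frac{(M_{12}/M_{22})^2\,\|\hat{\mathbf w}-\mathbf w\|_{\mathbf M}^2}{M_{11}-M_{12}^2/M_{22}}
\ge\frac{\min\{M_{22},M_{33}\}\,M_{12}^2}{M_{11}M_{22}^2}\,\|\hat{\mathbf w}-\mathbf w\|^2 .
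$$
An achievable level thus bounds $\|\hat{\mathbf w}-\mathbf w\|^2$ with probability tending to one. After projecting $\hat{\mathbf w}$ on the unit ball, the same bound holds asymptotically in expectation. Lemma 4 and (14)–(16) now give, for all small $c$,
$$
R(c,\delta)\ge\frac{(1-\kappa)(1-6\kappa)^2e^{-4\sqrt\kappa}}{(m_\delta+2\kappa)(1+\kappa)^2(1+5\kappa)}\cdot\frac{cA^2}{c/\nu^2+J}.
$$
Since $c/\nu^2\le c+\sqrt\kappa J$, the last factor is at least $V/(1+\sqrt\kappa)$ by (7). Let $c\to0$ and then $\kappa\to0$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat an arbitrary sequence of models in $\mathcal P_N(\delta)$, provided that all thresholds depend only on $F$ and $\kappa$. The symbol $o_P(1)$ and the phrase "with high probability" (w.h.p.) refer to $N\to\infty$ with $c<1$ fixed. Constants $K$ depend only on $F$. The held-out observations do not affect the limit $N/n\to c$.

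The algorithm is equivariant under affine changes of coordinates. We may therefore assume $\mathbf x_t=\sqrt{\tau_t}\mathbf y_t$, with $\mathbf 1_N$ replaced by a deterministic vector $\mathbf e$. Rescaling $\mathbf e$ changes neither $\mathcal G$ nor the loss, so we take $\mathbf e=\mathbf M\mathbf u$ with $\|\mathbf u\|=1$. Then
$$
L(\mathbf h)=\tan^2\angle_{\mathbf M}(\mathbf h,\mathbf u), \tag{17}
$$
where the angle is measured in the inner product defined by $\mathbf M$.

### A. Concentration facts

(i) If $0\le\phi\le a$, then w.h.p. $\frac1n\sum_t\phi(\tau_t)\mathbf y_t\mathbf y_t^T$ is within $Ka\sqrt c$ of its expectation in spectral norm. This is the standard bound for i.i.d. sub-Gaussian vectors [18, Remark 5.40], applied to $\sqrt{\phi(\tau_t)/a}\,\mathbf y_t$.

(ii) Let $\boldsymbol\xi_t$ be i.i.d. and centered, with $E\|\boldsymbol\xi_1\|^4=O(N^2)$ and covariance of norm $O(1)$. Their average satisfies $\|\bar{\boldsymbol\xi}\|^2=E\|\boldsymbol\xi_1\|^2/n+o_P(1)$. Indeed, the diagonal and off-diagonal parts of $\|\bar{\boldsymbol\xi}\|^2$ have variances $O(N^2/n^3)$ and $O(N/n^2)$. Also $\mathbf v^T\bar{\boldsymbol\xi}=o_P(1)$ for bounded deterministic $\mathbf v$.

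(iii) W.h.p., for every $k$ and every index set $I$ of size $k$,
$$
\Big\|\sum_{t\in I}\mathbf y_t\mathbf y_t^T\Big\|\le K\big(N+k\log(en/k)\big).
$$
To see this, write $\mathbf y_t=\sqrt N\mathbf g_t/\|\mathbf g_t\|$ with Gaussian $\mathbf g_t$, and note that w.h.p. all $\|\mathbf g_t\|^2\ge N/2$. A Gaussian $N\times k$ matrix has norm above $\sqrt N+\sqrt k+x$ with probability at most $2e^{-x^2/2}$ [18, Corollary 5.35]. Take $x^2=2k\log(en/k)+2N$ and use a union bound.

For a positive weight function $w$ with $w(\tau)$ and $\tau w(\tau)$ bounded,
$$
\mathbf S[w(\tau_t)]=\frac1n\sum_t\tau_tw(\tau_t)\mathbf y_t\mathbf y_t^T-\frac{\hat{\mathbf m}\hat{\mathbf m}^T}{\frac1n\sum_tw(\tau_t)},\qquad\hat{\mathbf m}=\frac1n\sum_tw(\tau_t)\mathbf x_t . \tag{18}
$$
By symmetry and (ii), $\|\hat{\mathbf m}\|^2=cE[\tau w^2]+o_P(1)$ and $\mathbf u^T\hat{\mathbf m}=o_P(1)$.

### B. The scales are asymptotically observable

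The matrix $\mathbf S[w_t]$ is monotone in the weights, because
$$
\mathbf h^T\mathbf S[w_t]\mathbf h=\min_m\frac1n\sum_tw_t(\mathbf h^T\mathbf x_t-m)^2 .
$$
Compare $\mathbf S_{(t)}$ with the matrix that has weight zero at $t$ and weights $1/(1+\tau_i)$ elsewhere. The argument for $m_1>0$ shows that $E[\tau(1+\tau)^{-1}\mathbf y\mathbf y^T]\succeq\mathbf I/K$. Deleting one observation changes the first term of (18) by at most $N/n$ in norm, and $\hat{\mathbf m}$ by at most $\sqrt N/n$. By (i), for small $c$, w.h.p. $\|\mathbf S_{(t)}^{-1}\|\le K$ for all $t$.

Let $\mathbf S$ be the full SCM and $a_N=\operatorname{tr}\mathbf S^{-1}/N$. Then $a_N\ge N/\operatorname{tr}\mathbf S\ge n/\sum_t\tau_t$, and the last quantity tends to one. Since $\mathbf S-\mathbf S_{(t)}$ is positive semidefinite of rank at most one, $\operatorname{tr}\mathbf S_{(t)}^{-1}/N=a_N+O(1/N)$.

The vector $\mathbf y_t$ is uniform on the sphere and independent of $\mathbf S_{(t)}$. Concentration on the sphere and a union bound give
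$$
\max_t\big|\mathbf y_t^T\mathbf S_{(t)}^{-1}\mathbf y_t/N-a_N\big|=o_P(1).
$$
Furthermore $\max_t\|\bar{\mathbf x}_{(t)}\|=O_P(1)$, because $E\|\bar{\mathbf x}\|^2=N/n$ and $\max_t\|\mathbf x_t\|^2\le N\sum_i\tau_i$. Hence $d_t/(Na_N)=\tau_t+o_P(1)(1+\tau_t)$ uniformly in $t$. Averaging over $t$ and dividing, we obtain
$$
\max_t\frac{|\hat\tau_t-\tau_t|}{1+\tau_t}=o_P(1).
$$

For both weight functions in Step 3, the reciprocal is Lipschitz and is bounded below by a multiple of $1+\tau$. Replacing $\hat\tau_t$ by $\tau_t$ thus changes all weights by factors $1+o_P(1)$, uniformly. By monotonicity, it changes $\hat{\boldsymbol\Sigma}$ and $\hat{\mathbf C}$ by $o_P(1)$ in norm. We may therefore use the true scales when proving (19) and (20) below.

### C. Accuracy of the two matrices

We claim that for every $\eta'>0$ there is $\zeta>0$ such that, for all small $c$, w.h.p.
$$
\|\hat{\mathbf C}-\mathbf I\|\le\eta',\qquad\|\hat{\boldsymbol\Sigma}-\mathbf M\|\le\eta' . \tag{19}
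$$

For $\hat{\mathbf C}$, Cauchy–Schwarz shows that the expectation of the first term of (18) is within $(3E[\zeta^2/(\zeta+\tau)^2])^{1/2}$ of $\mathbf I$. This tends to zero with $\zeta$. For fixed $\zeta$, the fluctuation in (i) and the mean term in (18) tend to zero with $c$.

For $\hat{\boldsymbol\Sigma}$, split $\omega=(\omega\wedge a)+(\omega-a)_+$. The first part fluctuates by at most $Ka\sqrt c$. The second part has expectation of norm at most $2\int(Q-a)_+\ell$.

To bound its empirical version, let $\hat p(x)$ be the fraction of indices with $\tau_t>x$. Since $\omega\le\min\{\tau,2T\}$, fact (iii) gives
$$
\Big\|\frac1n\sum_t(\omega(\tau_t)-a)_+\mathbf y_t\mathbf y_t^T\Big\|
\le K\int_a^{2T}\Big(c+\hat p(x)\log\frac e{\hat p(x)}\Big)dx
\le K\Big(2cT+\int(Q-a)_+\ell\Big)+o_P(1).
$$
The last step uses the Glivenko–Cantelli theorem and $\int_0^p\ell=p\log(e/p)$.

For small $c$, the mean term in (18) has norm at most $2c$ w.h.p. We also have $2cT\le\sqrt V\to0$ and $\|\mathbf M_T-\mathbf M\|\le2\sqrt V$. Choosing $a$ large and then $c$ small proves (19).

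We need a sharper bound along $\mathbf u$. Put $\mathbf b=(\hat{\boldsymbol\Sigma}-\mathbf M)\mathbf u$ and $\mathbf b_\perp=\mathbf b-(\mathbf u^T\mathbf b)\mathbf u$. By (18),
$$
\mathbf b=(\mathbf M_T-\mathbf M)\mathbf u+\bar{\boldsymbol\xi}+o_P(1),\qquad\boldsymbol\xi_t=\omega(\tau_t)(\mathbf u^T\mathbf y_t)\mathbf y_t-\mathbf M_T\mathbf u .
$$
Fact (ii) applies, with $E\|\boldsymbol\xi_1\|^2\le NE[\omega^2y_{\mathbf u}^2]$. In (9), take $\mathbf w$ along the component of $(\mathbf M-\mathbf M_T)\mathbf u$ orthogonal to $\mathbf u$. Lemma 2 then gives
$$
\|\mathbf b_\perp\|^2\le V+o_P(1),\qquad|\mathbf u^T\mathbf b|\le2\sqrt V+o_P(1). \tag{20}
$$

### D. The space $\mathcal G$ contains a good portfolio

Take $\eta\le1/2$ and $\eta'\le\eta$. The matrix $\mathbf W=\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf C}$ is self-adjoint for the inner product defined by $\hat{\mathbf C}$. Let $\boldsymbol\Pi$ be its spectral projection for the interval $[1-\eta,1+\eta]$.

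The range of $\mathbf I-\boldsymbol\Pi$ lies in $\mathcal G$. By (19),
$$
\|\boldsymbol\Pi\mathbf W\hat{\mathbf C}^{-1}-\boldsymbol\Pi\|\le K\eta .
$$
Since $\mathbf u=\hat{\boldsymbol\Sigma}^{-1}\mathbf e+\mathbf W\hat{\mathbf C}^{-1}\mathbf b$, it follows from (20) that w.h.p. $\mathbf u\equiv\boldsymbol\Pi\mathbf b+\mathbf z$ modulo $\mathcal G$, for some $\mathbf z$ with $\|\mathbf z\|\le K\eta\sqrt V$. Also $\boldsymbol\Pi\mathbf u\equiv\mathbf u$. Therefore
$$
(1-\mathbf u^T\mathbf b)\,\mathbf u\equiv\boldsymbol\Pi\mathbf b_\perp+\mathbf z\pmod{\mathcal G}. \tag{21}
$$

On the range of $\boldsymbol\Pi$ we have $\|\cdot\|^2_{\hat{\boldsymbol\Sigma}}\le\|\cdot\|^2_{\hat{\mathbf C}}/(1-\eta)$, and $\boldsymbol\Pi$ is a contraction for $\|\cdot\|_{\hat{\mathbf C}}$. With (19), this gives
$$
\|\boldsymbol\Pi\mathbf b_\perp\|_{\mathbf M}\le(1+K\eta)\|\mathbf b_\perp\| .
$$
Finally, $\|\mathbf u\|^2_{\mathbf M}\ge m_\delta$ by Lemma 1. Equations (20) and (21) now show that, for small $c$, w.h.p.
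$$
\sin^2\angle_{\mathbf M}(\mathbf u,\mathcal G)\le(1+K\eta)V/m_\delta .
$$
Since $V/m_\delta\le V/m_1\to0$, equation (17) shows that the best portfolio in $\mathcal G$ has loss at most $(1+K\eta)V/m_\delta$, after enlarging $K$.

### E. The held-out observations find it

By (19) and the Courant–Fischer theorem, the ordered eigenvalues of $\mathbf W^{-1}$ are within $K\eta'$ of those of $\mathbf M$. Choose $\eta'$ with $K\eta'\le\eta/4$. Lemma 3, applied with $\epsilon=\eta/4$, then bounds $\dim\mathcal G$ w.h.p. by a constant independent of $N$.

Condition on $\mathcal G$ and take an orthonormal basis of it. By the weak law of large numbers for uniformly integrable arrays, the held-out SCM and $\mathbf M$ differ by $o_P(1)$ in this basis. Since $\mathbf M\succeq m_1\mathbf I$, Step 5 attains the smallest loss in $\mathcal G$ up to $o_P(1)$.

The theorem follows by choosing $\eta$ with $K\eta<\kappa$, and then $\eta'$, $\zeta$ and $c_0$ in that order. ∎

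**Remark 2.** Section B and the bound on $\hat{\mathbf C}$ in (19) need only $E[\tau]=1$. If $\delta=0$, then $\mathbf M=\mathbf I$. With $a=E[\tau/(\zeta+\tau)]$, fact (ii) gives $\|(\hat{\mathbf C}-a\mathbf I)\mathbf u\|^2\le c+o_P(1)$. Hence $\|\mathbf u-a\hat{\mathbf C}^{-1}\mathbf u\|^2\le c/(1-\eta')^2+o_P(1)$. By (17), the plug-in portfolio of $\hat{\mathbf C}$ shows that $R(c,0)\le(1+o(1))c$ for every $F$.

## Appendix D: Proof of Corollary 2

Put $p=k_0T^{-\alpha}$ and substitute $s=px^{-\alpha}$. For fixed $x$, as $c\to0$, we have $Q(s)/T\to x$ and $\ell(s)/\ell(p)\to1$. These two ratios are bounded by $Kx$ and $1+\alpha|\log x|$, respectively.

Suppose $1<\alpha<2$. Dominated convergence and an integration by parts give
$$
\frac{\int(r_T-1)\ell}{p\,\ell(p)}\to\int_0^\infty\frac{x^{1-\alpha}\,dx}{(1+x^2)^{1/2}}=G_\alpha,\qquad
\frac{\int(1-1/r_T)\ell}{p\,\ell(p)}\to\int_0^\infty\frac{x^{1-\alpha}\,dx}{(1+x^2)^{3/2}}=(\alpha-1)G_\alpha,
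$$
where $G_\alpha=\Gamma(1-\frac\alpha2)\Gamma(\frac{\alpha-1}2)/(2\sqrt\pi)$.

Equation (2) becomes $2c\sim(2-\alpha)G_\alpha\,p\,\ell(p)$. Thus $\ell(p)\sim\log(1/c)$, and
$$
T^\alpha\sim\frac{k_0(2-\alpha)G_\alpha\log(1/c)}{2c},\qquad V=2cT^2\int(r_T-1/r_T)\ell\sim\frac{4\alpha c^2T^2}{2-\alpha}.
$$
This is (6).

Next consider $\delta_c$. The upper bound follows from Theorem 2, the monotonicity of $R$ in $\delta$, and $m_\delta\to1$.

For the lower bound, repeat Appendix B with $\pi$ equal to the independent law and with $1$ in place of $m_\delta$. The resulting mixture is within distance $2\varepsilon$ of independence. So the condition $\delta'+4\eta\le\delta$ is not needed, and we may keep $\eta$ fixed and take $\varepsilon=\delta_c/2$. The only step that requires $\varepsilon$ not to be too small is (15). It still holds because $\varepsilon/p\to\infty$ and
$$
\frac1A\int_\varepsilon^1Q\ell\sin2\theta\le\frac1{TA}\int_\varepsilon^1Q^2\ell=O\big((\varepsilon/p)^{1-2/\alpha}\big)\to0 .
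$$

Suppose finally that $\alpha=2$. We have $r_T+1/r_T-2\le K\min\{x,x^4\}$, so the same substitution shows that $c$ is of order $p\,\ell(p)$. Again $\ell(p)\sim\log(1/c)$. Use $Q^2/r_T\le TQ$ on $(0,p)$ and $1-1/r_T\le Q^2/(2T^2)$ on $(p,1)$. This gives
$$
\int\frac{Q^2\ell}{r_T}=\int_p^1Q^2\ell+O(\ell(p))\sim\frac{k_0}2\,\ell(p)^2 ,
$$
and (3) completes the proof. ∎

## Appendix E: Proof of Theorem 3

Take $\boldsymbol\mu=\mathbf 0$, $\mathbf C_N=\mathbf I_N$, a unit vector $\mathbf v$ and $p\in(0,1)$. Draw $\mathbf y$ uniformly, and let $s$ be the upper-tail probability of $|y_{\mathbf v}|$, so that $s$ is uniform. If $s\le p$, put $\tau=Q(s)$. Otherwise put $\tau=Q(s')$, with $s'$ independent and uniform on $(p,1)$.

This law is symmetric, has the prescribed marginals, and is within distance $1-(1-p)^2\le2p$ of independence. By invariance,
$$
\mathbf M=\lambda_1\mathbf v\mathbf v^T+\lambda_2(\mathbf I-\mathbf v\mathbf v^T),\qquad\lambda_1+(N-1)\lambda_2=N .
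$$

Let $\mathbf u=\mathbf 1_N/\sqrt N$, fix a unit vector $\mathbf w\perp\mathbf u$, and consider the two models with $\mathbf v=(\mathbf u\pm\mathbf w)/\sqrt2$. In both, $\mathbf u^T\mathbf M^{-1}\mathbf u=(\lambda_1^{-1}+\lambda_2^{-1})/2$. The average of the two matrices has $\mathbf u$ as an eigenvector, with eigenvalue $(\lambda_1+\lambda_2)/2$. So every portfolio satisfies, in at least one of the two models,
$$
L(\mathbf h)\ge\frac{(\lambda_1-\lambda_2)^2}{4\lambda_1\lambda_2}. \tag{22}
$$

(a) Take $p=\delta/2$. The function $E[\tau|s]$ is nonincreasing and nonconstant, has mean one, and does not depend on $N$. The quantile function of $y_{\mathbf v}^2$ converges to that of $\chi_1^2$, which is strictly decreasing. Fatou's lemma and the strict form of Chebyshev's association inequality give $\liminf_N\lambda_1>1$.

Hence $\lambda_2\le1$ for large $N$, and (22) is bounded below by some $L_0>0$. The directions have the same law in both models. Thus, for every $n$, one of the models has $P(L(\hat{\mathbf h})\ge L_0)\ge1/2$.

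(b) Take $p=e^{-N}$. Since $P(y_{\mathbf v}^2\ge N/4)=(3/4)^{N/2+o(N)}$, for large $N$ we have $y_{\mathbf v}^2\ge N/4$ on $\{s\le p\}$. Thus
$$
\lambda_1\ge\frac N4\int_0^pQ\to\infty,\qquad\lambda_2\le1,
$$
and (22) diverges. The laws of the sample under the two models are within total variation distance $4pn\to0$. Hence no finite level is achievable. ∎
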